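# The Exact Leakage of Information-Laundered Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information laundering protects a learned model by passing each query through one random kernel and each response through another. Its design principle penalizes the mutual information across the two kernels, but the effect of these penalties on an adversary has been left open. We determine the worst-case information $L_n$ that $n$ adaptive queries reveal about the model. For memoryless kernels on $d$ letters with information rates $I_1,I_2$, and $n=e^{\alpha d}$, the leakage per query and per letter tends to $[\min\{I_2,I_1+I_2-\alpha\}]^+$. For classifiers with randomized labels, a matrix formula gives $L_n$ up to logarithmic factors for every input kernel and every $n$. From it we derive a single-letter formula for the exponent of $L_n$ under every memoryless input kernel. The formula joins Rényi capacities of orders between one and two to a Schatten quasi-norm of the kernel. We also find the exact exponents for one-hidden-layer networks and for decision trees.

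## I. Introduction

Consider a provider, Alice, who serves a valuable model $K_*$, and a user, Bob, who wants to learn it from her answers. Wang, Xiang, Gao and Ding [1] proposed that Alice *launder* the interaction. She replaces Bob's query $X$ by a random $\tilde X$ drawn from a kernel $K_1$. She then computes the response $\tilde Y$ of $K_*$ and releases a random $Y$ drawn from a second kernel $K_2$. With $K$ denoting the cascade, the kernels are chosen to minimize

$$\mathbb E\,D_{\rm KL}\big(K_*(\cdot\mid X),K(\cdot\mid X)\big)+\beta_1I(X;\tilde X)+\beta_2I(Y;\tilde Y).\tag{1}$$

The two penalties describe a single query, and neither measures information about $K_*$. Bob can repeat queries, encode them against the noise, and adapt them to earlier answers. This leaves a basic question.

*(Q1) Do the two mutual informations control what Bob learns, and which matters more?* We answer with a coding theorem. Until the logarithm of the number of queries reaches the input information, only the output information affects the leakage rate. Afterwards the two count equally. The rate vanishes exactly when that logarithm reaches their sum.

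A zero rate does not mean that Bob has stopped learning, so a second question follows.

*(Q2) How fast does Bob learn after that point, and how does this depend on the kind of model?* For classifiers we find the exact exponent at every query budget. Mutual information no longer determines it, and it differs between tables, networks and trees.

These questions are information-theoretic forms of the third and first open problems of [1], which concern the relative importance of the two kernels and the adversary's rate of convergence.

### A. Related Work

Model extraction was studied by Tramèr et al. [2] and connected to active learning in [3]. Wang, Yang and Ding [4] evaluate output perturbations through the attacker's statistical risk. Ghazi, Manurangsi and Steinke [5] show that an unbounded attacker can approximate a model from a finite class $\mathcal H$ to within twice the server's error plus $O(\sqrt{\log|\mathcal H|/n})$, and then study computational defenses. Rinberg et al. [6] bound the information that a compromised server can hide in responses subject to verification.

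These works do not determine how leakage grows when the queries themselves are randomized. To our knowledge, neither the two-sided rate nor the exponents below were known. Subsection III-C discusses the technical precedents.

### B. Contributions and Outline

There are three contributions. First, we give the penalties in (1) an operational meaning (Theorem 1). Second, we characterize the leakage of classifiers under an arbitrary input kernel, show that adaptivity gains only logarithmic factors, and obtain the exact exponent for memoryless kernels (Theorems 2 and 3). Third, we find the exponents for two specific model classes (Theorem 4).

Section II defines leakage. Section III states the general results, Section IV treats special cases, and Section V lists open problems. All proofs are in the Appendix.

## II. Formulation

### A. Background

The alphabets $\mathcal X,\tilde{\mathcal X},\tilde{\mathcal Y},\mathcal Y$ are finite. A model is a kernel from $\tilde{\mathcal X}$ to $\tilde{\mathcal Y}$. The kernels $K_1,K_2$ are public, and all three kernels use fresh randomness at each query. An *attack* chooses each query $X_t$ from the earlier responses and a random seed.

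**Definition 1 (Model leakage).** For a class $\mathcal F$ of models, let

$$L_n(\mathcal F)=\sup I(K_*;\ \text{seed},X^n,Y^n).$$

The supremum is over all attacks and all finitely supported priors on $\mathcal F$. We write $L_n$ when $\mathcal F$ contains every model.

An upper bound on $L_n$ is a privacy guarantee under every prior. For example, Bob cannot reconstruct $K_*$ within distortion $D$ unless $L_n$ is at least the prior's rate-distortion function at $D$. If Alice tunes the kernels to her model, the bound applies conditionally on the kernels.

Leakage also measures Bob's convergence to the laundered service. If $\hat K_t$ is his posterior mean of $K$ before the $t$-th response, the chain rule gives

$$I(K_*;\ \text{seed},X^n,Y^n)=\sum_{t=1}^n\mathbb E\,D_{\rm KL}\big(K(\cdot\mid X_t),\hat K_t(\cdot\mid X_t)\big).\tag{2}$$

Thus $L_n/n$ is the worst-case average risk of the Bayes predictor of the service.

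### B. Notation

Logarithms are natural unless marked. Kernels are row-stochastic matrices, and $k_x$ is the column vector $K_1(\cdot\mid x)$. Let $\mathcal E$ be the set of positive semidefinite matrices with diagonal entries at most one. The *soft rank* of a positive semidefinite matrix $M$ is

$$\operatorname{sr}(M)=\sum_j\min\{1,\lambda_j(M)\}=\min_\Pi\big\{\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)M)\big\},\tag{3}$$

where $\Pi$ ranges over orthogonal projections. In asymptotic statements, $\alpha\ge0$ is fixed, $n=\lceil e^{\alpha d}\rceil$, and $d\to\infty$.

## III. The Leakage of Information Laundering

### A. The Leakage Rate

We first let both queries and responses be long strings.

**Theorem 1.** *Let $K_i=W_i^{\otimes d}$, where $W_i$ has Shannon capacity $I_i$, for $i=1,2$. Then*

$$\lim_{d\to\infty}\frac{L_n}{nd}=\big[\min\{I_2,\ I_1+I_2-\alpha\}\big]^+.\tag{4}$$

*If $\alpha>I_1+I_2$, then $L_n\le n^{1-\theta}$ for some $\theta>0$ and all large $d$. If the inputs of $K_i$ are confined to a type class whose type tends to a full-support distribution $p_i$, the same statements hold with $I_i$ equal to the mutual information $I(p_i,W_i)$.*

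The last case involves exactly the per-letter penalties in (1). To minimize (4) under any utility constraint, it suffices to compare two designs: one minimizing $I_2$ and one minimizing $I_1+I_2$. These correspond to $\beta_1=0$ and $\beta_1=\beta_2$.

The converse rests on a nonasymptotic inequality. Call a kernel *$(b,\delta)$-dominated* if it equals $(1-\delta)K'+\delta K''$ for kernels $K',K''$ such that every row of $K'$ is at most $b$ times one fixed probability vector.

**Proposition 1.** *If $K_i$ is $(b_i,\delta_i)$-dominated for $i=1,2$, then*

$$L_n\le3n\log\Big(1+\Big(\frac{b_1b_2\log|\tilde{\mathcal Y}|}{n}\Big)^{1/3}\Big)+n(\delta_1+\delta_2)\log|\mathcal Y|.\tag{5}$$

### B. The Leakage Exponent

From now on the model is a classifier. The output kernel $K_2$ is fixed and *regular*, meaning that its entries are positive and its rows are not all equal. The iteration in [1] produces output kernels with positive entries.

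For a kernel $K$, a distribution $Q$ on its inputs, and real $n\ge1$, define

$$M(K,Q,\Sigma)=\operatorname{diag}(Q)^{1/2}K\Sigma K^{\top}\operatorname{diag}(Q)^{1/2},\qquad V_n(K)=\max_{Q,\ \Sigma\in\mathcal E}\operatorname{sr}\big(nM(K,Q,\Sigma)\big).\tag{6}$$

Here $\Sigma$ plays the role of the covariance of an unknown bounded model. The quantity $V_n$ counts the directions that rise above the sampling noise after $n$ queries.

**Theorem 2.** *For every regular $K_2$ there is a constant $c$ such that, for all input alphabets, all $K_1$ and all $n$,*

$$\frac{V_n(K_1)}{c\log(n+2)}\le L_n\le c\,V_n(K_1)\log^2(n+2).\tag{7}$$

*The lower bound is attained by a nonadaptive attack and a prior on deterministic two-label models of the form $\operatorname{sign}\sum_{j=1}^ma_jK_1(\cdot\mid x_j)$, with $m\le V_n(K_1)$.*

In particular, adaptivity raises the worst-case leakage by at most a factor $O(\log^3(n+2))$.

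Now let $K_1=W^{\otimes d}$. The optimization in (6) has exponential size, but its exponent depends only on the small matrix $W$. With $r$ ranging over positive probability vectors, put

$$F_q(Q,r)=\operatorname{tr}\Big[\big(\operatorname{diag}(Q)^{1/2}W\operatorname{diag}(r)^{-1}W^\top\operatorname{diag}(Q)^{1/2}\big)^q\Big],$$

$$C_\gamma=\inf_r\max_x\frac1{\gamma-1}\log\sum_aW(a\mid x)^\gamma r(a)^{1-\gamma}.$$

The second quantity is the Rényi capacity of order $\gamma$. Define

$$\psi(p)=\begin{cases}(1-p)\log\inf_r\max_QF_{p/(1-p)}(Q,r),&0<p\le\frac12,\\[3pt](1-p)\,C_{2p/(3p-1)},&\frac12\le p<1.\end{cases}\tag{8}$$

Both expressions equal $C_2/2$ at $p=1/2$.

**Theorem 3.** *For every finite kernel $W$, every regular $K_2$ and every $\alpha\ge0$,*

$$\lim_{d\to\infty}\frac1d\log L_n=E(\alpha):=\inf_{0<p<1}\{p\alpha+\psi(p)\}.\tag{9}$$

The two branches of $\psi$ come from different attacks. For slopes $p>1/2$, Bob queries an error-correcting code above capacity and relies on the rare occasions when the noise is mild. For slopes $p<1/2$, he inverts the kernel along suitably weighted singular directions. The output kernel does not appear in the exponent.

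**Corollary 1.** *Let $C$ be the Shannon capacity of $W$. Then $E(\alpha)=\alpha$ if and only if $\alpha\le C$, and $E(\alpha)=\log\operatorname{rank}W$ for all large $\alpha$. If $\log\operatorname{rank}W>C$, then $E(\alpha)>C$ for every $\alpha>C$.*

By contrast, a deterministic input kernel taking $e^{d(C+o(1))}$ values has exponent at most $C$ at every budget, because $V_n\le\operatorname{rank}K_1$. Under the last condition of the corollary, quantization therefore leaks exponentially less than memoryless noise of the same capacity whenever $\alpha>C$. The information penalties in (1) do not detect this difference.

### C. Further Discussions on Related Work

**Universal Prediction: fixed instead of adaptive designs.** The relation between (2) and metric entropy is classical [7], [8]. Mourtada [9] characterizes Gaussian redundancy through covering numbers. Here the set to be covered depends on Bob's adaptive choices. We handle this by combining online ridge regression [10], a ridge form of Lewis weights [11], Topkis's monotonicity argument [12], and the conversion of mistake bounds into experts [13]. Our lower bound uses Gaussian sign rounding as in [14]. Charging each round to the entropy of an auxiliary variable follows Russo and Van Roy [15].

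**Molecular Storage: noisy samples instead of noisy queries.** Without queries, a model is a distribution observed through noisy samples, as in shuffling and frequency-based channels [16], [17]. The indexing code in Theorem 1 is adapted from Shomorony and Heckel [16], and the case $I_1=0$ parallels their capacity formula. Theorems 2–4 concern a different object, a bounded function read at noisy locations that the reader chooses.

**Attribute Noise: learning a class instead of measuring leakage.** Input laundering is a Berkson error model [18]. The attenuation of Fourier coefficients under bit flips, which underlies the first branch of (8) in the binary case, was used to study learnability in [19]. The change of measure behind the second branch comes from the theory of coding above capacity [20].

## IV. Special Cases: Neural Networks and Decision Trees

Let $W$ have $k$ output letters. We consider two classes.

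1. For $\omega>0$, the class $\mathcal N_\omega$ consists of two-label networks on $d$ features. Each is the sign of an affine combination of at most $e^{\omega d}$ threshold units applied to the one-hot encoding of $\tilde x$. The input kernel is $W^{\otimes d}$.
2. The class $\mathcal T$ consists of complete $k$-ary decision trees of depth $d$ on $N$ features, with no feature repeated along a path. Both the tested features and the leaf labels are secret. We assume $N\ge k^d$ and $\log\log N=o(d)$. The input kernel is $W^{\otimes N}$.

Let $\psi_{\mathcal T}(p)=\psi(p)$ for $p>1/2$, and let

$$\psi_{\mathcal T}(p)=\log\max_Q\sum_a\Big(\sum_xQ(x)W(a\mid x)^2\Big)^p,\qquad0<p\le\tfrac12.\tag{10}$$

**Theorem 4.** *Suppose that $K_2$ is regular and the rows of $W$ are not all equal. Then*

$$\lim_{d\to\infty}\frac1d\log L_n(\mathcal N_\omega)=\min\{\omega,E(\alpha)\},\qquad\lim_{d\to\infty}\frac1d\log L_n(\mathcal T)=\inf_{0<p<1}\{p\alpha+\psi_{\mathcal T}(p)\}.$$

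Shallow networks thus leak as fast as arbitrary models until their width is exhausted. The budgets in this theorem are polynomial in the width or in the number of leaves.

As an example, let $W$ flip a bit with probability $\delta\in(0,1/2)$, and put $\rho=1-2\delta$ and $s=2^d$. By symmetry and convexity, uniform $Q$ and $r$ are optimal. For $p\le1/2$ this gives

$$\psi(p)=(1-p)\log\big(1+\rho^{2p/(1-p)}\big),\qquad\psi_{\mathcal T}(p)=\log2-p\log\frac4{1+\rho^2}.$$

The slopes at zero determine the budget at which leakage reaches $s^{1-o(1)}$. The table lists exponents of $s$, with $h_2$ the binary entropy in bits.

| | General $\delta$ | $\delta=0.1$ | $\delta=0.4$ |
|---|---|---|---|
| End of near-linear leakage | $1-h_2(\delta)$ | 0.53 | 0.03 |
| Saturation for tables with $s$ entries | $1+\log_2(1/\rho)$ | 1.32 | 3.32 |
| Saturation for trees with $s$ leaves | $2-\log_2(1+\rho^2)$ | 1.29 | 1.94 |

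Heavy input noise can raise the saturation budget for tables to any power of $s$. For trees it can at most square it.

## V. Conclusion and Further Remarks

The penalties of information laundering determine the leakage rate and the budget at which it vanishes. For classifiers, the remaining growth is determined by Rényi capacities and the spectrum of the input kernel.

Three problems remain open. First, the exponent theorems require a fixed regular output kernel. We have not determined the sublinear exponent for noiseless labels or long responses. Second, our results concern the worst prior and an unbounded adversary. A particular prior may leak less, and using the leaked information may be computationally hard. Third, generalized linear models with polynomially many parameters in $d$ call for a finer scale than the one used here.

## Appendix

### A. Standard Facts

We write $\mu$ for the random model and $p_\mu(\cdot\mid x)$ for its laundered response law. In upper bounds we condition on the seed, so the attack is deterministic. For regular $K_2$, let $\kappa>0$ be its least entry.

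*Information theory.* We use the Donsker–Varadhan inequality $D_{\rm KL}(P,P')\ge\mathbb E_PT-\log\mathbb E_{P'}e^T$. We also use the constant-composition coding theorem [21]: for types tending to $Q$, every rate below $I(Q,W)$ is achievable with vanishing maximal error. Finally, $C_\gamma\downarrow C$ as $\gamma\downarrow1$, and for $\gamma>1$ Csiszár's identity [22] states that

$$C_\gamma=\max_{Q,W'}\Big\{I(Q,W')-\frac\gamma{\gamma-1}D(W'\|W\mid Q)\Big\},\tag{11}$$

where $D(W'\|W\mid Q)=\sum_xQ(x)D_{\rm KL}(W'(\cdot\mid x),W(\cdot\mid x))$.

*Matrices* [23]. For $0<q\le1$, the function $\operatorname{tr}X^q$ is concave and increasing on positive semidefinite matrices, and $\operatorname{tr}X^{-q}$ is convex and decreasing on positive definite ones. For a square matrix $H$ and $p\ge1/2$, we have $\operatorname{tr}(HH^\top)^p\ge\sum_j|H_{jj}|^{2p}$.

By (3), the soft rank is increasing and depends only on the nonzero eigenvalues. For $t\ge1$ it satisfies

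$$\operatorname{sr}(tM)\le t\operatorname{sr}(M),\quad\operatorname{sr}(M+M')\le\operatorname{sr}(M)+\operatorname{tr}M',\quad\operatorname{sr}(M\otimes M')\ge\operatorname{sr}(M)\operatorname{sr}(M').$$

Entries of $\Sigma\in\mathcal E$ lie in $[-1,1]$, so $k_x^\top\Sigma k_x\le1$ and $\operatorname{tr}M(K,Q,\Sigma)\le1$. The all-ones matrix belongs to $\mathcal E$. Hence $1\le V_n\le n$.

### B. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Write $K_i'\le b_ir_i$. In each round, independent coins select the components of $K_1$ and $K_2$. Reveal these coins to Bob, and call the round *good* if $K_1'$ and $K_2'$ are selected. The other rounds contribute at most $n(\delta_1+\delta_2)\log|\mathcal Y|$.

Draw $U_1\sim r_1$ and $U_2\sim\mu(\cdot\mid U_1)$, independently of the interaction given $\mu$. Since $U_1$ is independent of the interaction, the whole history carries at most $\log|\tilde{\mathcal Y}|$ nats about $U=(U_1,U_2)$.

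Condition on the past and on round $t$ being good, with query $x$. Let $p_\mu'$ be the response law and $\bar p$ its posterior mean. Under this conditioning, put $\iota_t=I(\mu;Y_t)$ and $\Delta_t=I(U;Y_t)$. For $\eta>0$ define

$$T(u_1,u_2,y)=\frac{K_1'(u_1\mid x)}{r_1(u_1)}\cdot\frac{K_2'(y\mid u_2)}{\bar p(y)+\eta r_2(y)}\in\Big[0,\frac{b_1b_2}\eta\Big],$$

with $0/0=0$. Under the product of the marginals of $U$ and $Y_t$, its mean is $\sum_y\bar p^2/(\bar p+\eta r_2)\le1$. Under their joint law, Jensen's inequality gives

$$\mathbb ET=\mathbb E\sum_y\frac{p_\mu'^2}{\bar p+\eta r_2}\ge\exp\Big(\mathbb E\sum_yp_\mu'\log\frac{p_\mu'}{\bar p+\eta r_2}\Big)\ge\frac{e^{\iota_t}}{1+\eta}.$$

The last step holds because $\bar p$ minimizes $\mathbb E D_{\rm KL}(p_\mu',\cdot)$.

Let $\lambda=\eta^2/(b_1b_2)$, so that $\log(1+\lambda T)\ge\lambda T/(1+\eta)$. Donsker–Varadhan with the test function $\log(1+\lambda T)$ yields $\Delta_t\ge\lambda e^{\iota_t}/(1+\eta)^2-\lambda$. Equivalently,

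$$\iota_t\le2\log(1+\eta)+\log(1+\Delta_t/\lambda).$$

Set $\iota_t=\Delta_t=0$ in the other rounds. By the chain rule, $\sum_t\mathbb E\Delta_t\le\log|\tilde{\mathcal Y}|$. Sum over $t$, apply Jensen's inequality, and choose $\eta^3=b_1b_2\log|\tilde{\mathcal Y}|/n$. The case $|\tilde{\mathcal Y}|=1$ is trivial. ∎

**Proof of Theorem 1.** *Converse.* Let $r_i$ be the capacity-achieving output law, or $p_iW_i$ in the constrained case. For every allowed input, the log-likelihood ratio of $K_i$ against $r_i^{\otimes d}$ is a sum of bounded independent terms with mean at most $d(I_i+o(1))$. In particular, each response carries at most $d(I_2+o(1))$ nats.

Fix $\epsilon>0$. By Hoeffding's inequality, the log-likelihood ratio exceeds $d(I_i+\epsilon)$ with probability at most $\delta=e^{-\Omega(d)}$. Conditioning each row on the complementary event shows that $K_i$ is $(e^{d(I_i+\epsilon)}/(1-\delta),\delta)$-dominated. Taking $\epsilon$ small in (5) gives the remaining upper bounds.

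*Achievability.* Assume that the right side of (4) is positive. Take codes for $K_i$ with $N_i=\lceil e^{d(I_i-\epsilon)}\rceil$ words and maximal error $\delta\to0$. Put $J=\lceil ne^{\epsilon d}/N_1\rceil$ and $A=\lfloor N_2/J\rfloor$. Label $JA$ output codewords by pairs in $[J]\times[A]$.

Let $\vartheta:[N_1]\times[J]\to[A]$ be a uniformly random table. The model decodes its input to an index $i$, draws $j\in[J]$ uniformly, and emits the codeword $(j,\vartheta(i,j))$. Bob sends uniformly random codewords $i_t$ and decodes each answer as $(\hat j_t,\hat a_t)$.

Let $S$ count the rounds in which the address $(i_t,\hat j_t)$ is new and $\vartheta(i_t,\hat j_t)=\hat a_t$. The intended address $(i_t,j_t)$ is uniform and independent of the past, so $\mathbb ES\ge n(1-2\delta-e^{-\epsilon d})$. If the table were independent of the transcript, then $\mathbb EA^S\le2^n$. Donsker–Varadhan therefore gives

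$$L_n\ge(1-o(1))\,n\log A-n\log2.$$

Finally, $d^{-1}\log A\ge\min\{I_2,I_1+I_2-\alpha\}-3\epsilon-o(1)$. Let $\epsilon\to0$. ∎

### C. Proof of Theorem 2

Write $V=V_n(K_1)$.

**Lower bound.** *Step 1: choosing the queries.* Let $(Q,\Sigma)$ attain $V$, and put $z_x=\Sigma^{1/2}k_x$. Then $\|z_x\|\le1$ and $V=\operatorname{sr}(n\sum_xQ(x)z_xz_x^\top)$.

Suppose $V\ge8$. Put $m=\lfloor V/4\rfloor$ and $\ell=\lfloor n/m\rfloor\ge n/(2m)$. Choose $x_1,\dots,x_m$ so that each $z_{x_j}$ has squared distance at least $1/\ell$ from the span of its predecessors. This is possible, since otherwise (3) would give $V\le m+n/\ell\le3m$.

Let $A$ have rows $\sqrt\ell\,k_{x_j}^\top$. The matrix $G=A\Sigma A^\top$ has determinant at least one and trace at most $n$. If $j$ of its eigenvalues are at least $1/2$, then $1\le n^j2^{-(m-j)}$. Hence

$$\operatorname{sr}(G)\ge\frac V{16\log_2(2n)}.\tag{12}$$

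If $V<8$, then (12) holds with $m=\ell=1$ and the all-ones $\Sigma$.

*Step 2: choosing the prior.* Let $\Sigma_*$ maximize $\log\det(I+A\Sigma'A^\top)$ over $\Sigma'\in\mathcal E$. By adding a nonnegative diagonal matrix, we may assume that it has unit diagonal. Put $M=A\Sigma_*A^\top$, $P=(I+M)^{-1}$ and $\tau=\operatorname{tr}PM$. First-order optimality gives

$$\operatorname{tr}(PA\Sigma'A^\top)\le\tau\quad\text{for all }\Sigma'\in\mathcal E.\tag{13}$$

Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at least one. Then $\operatorname{rank}\Pi\le2\tau$ and $I-\Pi\preceq2P$. By (3) and (13), $\operatorname{sr}(G)\le4\tau$.

Identify two labels having different rows of $K_2$ with $\pm1$. Draw $g\sim N(0,\Sigma_*)$, put $a=PAg$, and let the model be $f=\operatorname{sign}(A^\top a)$, with $\operatorname{sign}0=1$. It has the stated form.

*Step 3: bounding the information.* Some function of $Y$ has conditional mean $\pm1$ under the labels $\pm1$. It is bounded by a constant $\sigma$ depending only on $K_2$. Bob sends each $x_j$ exactly $\ell$ times and lets $Z_j$ be the sum of these scores divided by $\sqrt\ell$. Given $a$, the vector $Z$ has mean $Af$ and covariance at most $\sigma^2I$.

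Since $\mathbb E[\operatorname{sign}(g)g^\top]=\sqrt{2/\pi}\,\Sigma_*$,

$$\mathbb E\,a^\top Z=\mathbb E\|A^\top a\|_1\ge\mathbb E\,a^\top A\operatorname{sign}(g)=\sqrt{2/\pi}\,\tau.$$

The covariance of $a$ is $PMP\preceq P$, and its trace is at most $\tau$. Applying (13) to $ff^\top$ gives $\mathbb E\,Z^\top PMPZ\le(1+\sigma^2)\tau$. Now apply Donsker–Varadhan to the law of $a$ given $Z$, with test function $ta^\top Z$. This yields

$$I(f;Z)\ge I(a;Z)\ge\max_t\Big\{t\sqrt{2/\pi}\,\tau-\frac{t^2}2(1+\sigma^2)\tau\Big\}=\frac\tau{\pi(1+\sigma^2)}.$$

Together with (12), this proves the lower bound.

*Remark.* The same proof applies to the models $(1-\eta)\mu_0+\eta f$ for any known $\mu_0$ and fixed $\eta>0$. One recenters the scores and replaces $\sigma$ by $\sigma/\eta$. In total variation, the utility loss of these models exceeds that of $\mu_0$ by at most $\eta$. So the lower bound persists near any model that the laundering serves well.

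**Upper bound.** We first construct a predictor that needs few corrections. It stores pairs $(h_s,y_s)$. On a query $x$ it sees $h=\sqrt\ell\,k_x$ and predicts a number $\hat y$. For an unknown $f\in[0,1]^{\tilde{\mathcal X}}$, a *correction* occurs when $|\hat y-h^\top f|>3/2$. The predictor then stores $h$ together with the integer nearest to $h^\top f$. Otherwise its memory is unchanged.

**Lemma 1.** *Let $m=\lceil1101\,V\log(n+2)\rceil$ and suppose $m\ell\le n$. Some deterministic predictor receives fewer than $m$ corrections, for every $f$ and every query sequence.*

*Proof.* Let $\nu=|\tilde{\mathcal X}|$. For $\lambda\in[1/\nu,\infty)^\nu$, put $\Lambda=\operatorname{diag}(\lambda)$ and $S_t=\sum_{s\le t}h_sh_s^\top$. Define

$$\Phi_t(\lambda)=\operatorname{tr}\Lambda+\log\frac{\det(\Lambda+S_t)}{\det\Lambda},\qquad R_t(\lambda)=\min_w\Big\{w^\top\Lambda w+\sum_{s\le t}(y_s-h_s^\top w)^2\Big\}.$$

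Each $\Phi_t$ has a minimizer, since $\Phi_t\ge\operatorname{tr}\Lambda$. Its mixed partial derivatives are $-[(\Lambda+S_t)^{-1}]_{ij}^2\le0$, so it is submodular. Moreover, $\Phi_t-\Phi_{t-1}=\log(1+u_t)$, where $u_t=h_t^\top(\Lambda+S_{t-1})^{-1}h_t$ is nonincreasing in $\lambda$. If $\lambda$ minimizes $\Phi_{t-1}$ and $\lambda'$ minimizes $\Phi_t$, it follows that

$$\Phi_t(\lambda\vee\lambda')-\Phi_t(\lambda')\le\Phi_{t-1}(\lambda\vee\lambda')-\Phi_{t-1}(\lambda')\le\Phi_{t-1}(\lambda)-\Phi_{t-1}(\lambda\wedge\lambda')\le0.$$

We can therefore fix a rule that selects minimizers with $\lambda^{(t)}\ge\lambda^{(t-1)}$ coordinatewise.

With $t-1$ pairs stored, the predictor treats the current $h$ as $h_t$ and computes $\lambda^{(t)}$. It predicts $\hat y=h^\top w$, where $w$ attains $R_{t-1}(\lambda^{(t)})$. At a correction, $|y_t-\hat y|\ge1$. Completing the square shows that $R_t-R_{t-1}=(y_t-\hat y)^2/(1+u_t)$ at $\lambda^{(t)}$.

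Put $\Xi_t=(\Phi_t+R_t)(\lambda^{(t)})$, so that $\Xi_0=1$. Moving from $\lambda^{(t-1)}$ to $\lambda^{(t)}$ does not decrease $\Phi_{t-1}$, by optimality, or $R_{t-1}$, by monotonicity. Hence

$$\Xi_t-\Xi_{t-1}\ge\log(1+u_t)+\frac1{1+u_t}\ge1.$$

Suppose that $m$ corrections occur. Let $A$ have rows $h_1^\top,\dots,h_m^\top$, take $\Lambda=\operatorname{diag}(\lambda^{(m)})$, and define

$$B=A\Lambda^{-1}A^\top,\qquad\Sigma=\Lambda^{-1}A^\top(I+B)^{-1}A\Lambda^{-1}.$$

We have $\partial\Phi_m/\partial\lambda_i=1-\Sigma_{ii}$. At the minimizer this is nonnegative, and it vanishes unless $\lambda_i=1/\nu$. Thus $\Sigma\in\mathcal E$, and

$$\operatorname{tr}\Lambda\le1+\operatorname{tr}\Lambda\Sigma=1+\operatorname{tr}B(I+B)^{-1}\le1+\log\det(I+B).$$

Taking $w=f$ gives $R_m\le\operatorname{tr}\Lambda+m/4$. Therefore

$$m+1\le\Xi_m\le2+3\log\det(I+B)+m/4.$$

Since $m\ge8$, we get $\log\det(I+B)\ge m/5$.

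The matrix $G=A\Sigma A^\top=B^2(I+B)^{-1}$ has trace at most $m\ell\le n$, so every eigenvalue of $B$ is at most $n+1$. Eigenvalues at most $1/10$ contribute at most $m/10$ to the log-determinant. Hence at least $m/(10\log(n+2))$ eigenvalues of $B$ exceed $1/10$, and the corresponding eigenvalues of $G$ exceed $1/110$. This gives $\operatorname{sr}(G)>V$. Taking $Q$ in (6) to be the empirical law of the corrected queries gives $\operatorname{sr}(G)\le V$, a contradiction. ∎

If $m>n$, the bound $L_n\le n\log|\mathcal Y|$ suffices. Otherwise take $\ell=\lfloor n/m\rfloor$. For each $y$, we have $p_\mu(y\mid x)=k_x^\top f_y$ with $f_y=(\mu K_2)(y\mid\cdot)$. Run one predictor for each $y$.

An *advice string* $\zeta$ lists, for each predictor, fewer than $m$ correction times and the stored integers, which lie in $[0,n]$. There are at most $(n+2)^{2m|\mathcal Y|}$ advice strings. Each defines a sequential forecast $q_{\zeta,t}$ as follows. Take the predictions, or the stored integers at correction times, and divide by $\sqrt\ell$. Then project the resulting vector, in Euclidean norm, onto the probability vectors with entries at least $\kappa$.

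For the true advice, this forecast depends only on $\mu$ and $X_1,\dots,X_t$. Bounding KL divergence by $\chi^2$-divergence gives

$$D_{\rm KL}\big(p_\mu(\cdot\mid X_t),q_{\zeta,t}\big)\le\frac{9|\mathcal Y|}{4\ell\kappa}.$$

Let $q$ be the uniform mixture of the laws $\prod_tq_{\zeta,t}$. On each response sequence, bound $q$ below by the term belonging to the true advice. For every $\mu$, the divergence from the law of $Y^n$ to $q$ is then at most

$$2m|\mathcal Y|\log(n+2)+\frac{9n|\mathcal Y|}{4\ell\kappa}.$$

This bounds $I(\mu;Y^n)$ under every prior. Since $n/\ell\le2m$, the upper bound follows. ∎

### D. Proofs of Theorem 3 and Corollary 1

The following lemma reduces exponents to traces. It will also be used for trees.

**Lemma 2.** *Let $\mathcal K_d$ be nonempty families of kernels with $\mathcal K_d\otimes\mathcal K_{d'}\subseteq\mathcal K_{d+d'}$. The limit*

$$v(\alpha)=\lim_{d\to\infty}\frac1d\log\sup_{K\in\mathcal K_d}V_{e^{\alpha d}}(K)$$

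*exists and is continuous and concave. Put $v^*(p)=\sup_{\alpha\ge0}\{v(\alpha)-p\alpha\}$. Then $v(\alpha)=\inf_{0<p<1}\{p\alpha+v^*(p)\}$. Moreover, for $0<p<1$, $K\in\mathcal K_d$ and all $Q$ and $\Sigma\in\mathcal E$,*

$$v^*(p)\ge\frac1d\log\operatorname{tr}M(K,Q,\Sigma)^p.\tag{14}$$

*Proof.* Taking tensor products of feasible pairs shows that $V_{nn'}(K\otimes K')\ge V_n(K)V_{n'}(K')$. Fekete's lemma gives the limit, and the same inequality gives midpoint concavity. The function $v$ is nondecreasing and 1-Lipschitz by the properties of the soft rank. It is therefore concave, with a supporting line of slope in $[0,1]$ at every point. Since $v^*$ is convex and lower semicontinuous, its endpoint values are limits of interior values. This proves the formula for $v$.

Let $m_j\le1$ be the positive eigenvalues of $M=M(K,Q,\Sigma)$. Put $\nu_j=m_j^p/\operatorname{tr}M^p$ and $\xi=-\sum_j\nu_j\log m_j\ge0$. By counting types, $M^{\otimes t}$ has $e^{t(H(\nu)-o(1))}$ eigenvalues of size $e^{-t(\xi+o(1))}$ as $t\to\infty$. Hence

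$$d\,v(\xi/d)\ge H(\nu)=p\xi+\log\operatorname{tr}M^p,$$

which gives (14). ∎

**Proof of Theorem 3.** Take $\mathcal K_d=\{W^{\otimes d}\}$. By Theorem 2 and Lemma 2, it suffices to show that $v^*=\psi$ on $(0,1)$.

*Upper bound for $p\le1/2$.* Put $q=p/(1-p)\le1$. For any matrix $A$, positive probability vector $r$ and $\Sigma\in\mathcal E$, we claim that

$$\operatorname{sr}(A\Sigma A^\top)\le2(\operatorname{tr}B^q)^{1-p},\qquad B=AR^{-1}A^\top,\quad R=\operatorname{diag}(r).\tag{15}$$

Let $\Pi$ project onto the eigenspaces of $B$ with eigenvalue above $\lambda$. Its rank is at most $\lambda^{-q}\operatorname{tr}B^q$. Also $\|(I-\Pi)AR^{-1/2}\|^2\le\lambda$ and $\operatorname{tr}R\Sigma\le1$, so $\operatorname{tr}((I-\Pi)A\Sigma A^\top)\le\lambda$. Choosing $\lambda^{1+q}=\operatorname{tr}B^q$ in (3) proves (15).

Next we tensorize. Fix a single-letter $r$. Put $u_x=R^{-1/2}W(\cdot\mid x)$ and $\sigma_Q=\sum_xQ(x)u_xu_x^\top$, so that $F_q(Q,r)=\operatorname{tr}\sigma_Q^q$. Let $\sigma=\sigma_Q+\epsilon I$, where $Q$ maximizes $\operatorname{tr}(\sigma_Q+\epsilon I)^q$. Optimality gives $u_x^\top\sigma^{q-1}u_x\le\operatorname{tr}\sigma^q$ for every $x$.

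Write $\sigma_d=\sigma^{\otimes d}$. Every mixture $\tau$ of the matrices $\bigotimes_iu_{x_i}u_{x_i}^\top$ then satisfies $\operatorname{tr}\tau\sigma_d^{q-1}\le\operatorname{tr}\sigma_d^q$. By concavity,

$$\operatorname{tr}\tau^q\le\operatorname{tr}\sigma_d^q+q\operatorname{tr}\sigma_d^{q-1}(\tau-\sigma_d)\le(\operatorname{tr}\sigma^q)^d.$$

Let $\epsilon\to0$. For an arbitrary query law $Q_d$, apply (15) to $A=\sqrt n\operatorname{diag}(Q_d)^{1/2}W^{\otimes d}$ and $r^{\otimes d}$. We obtain

$$V_n\le2n^p\big(\max_QF_q(Q,r)\big)^{d(1-p)}.$$

Taking the infimum over $r$ gives $v^*(p)\le\psi(p)$.

*Lower bound for $p\le1/2$.* The function $F_q$ is concave in $Q$. It is also convex in $r$. To see this, let $A=\operatorname{diag}(Q)^{1/2}W$ and regard $B=AR^{-1}A^\top$ as an operator on the range of $A$. Then

$$y^\top B^{-1}y=\min\{w^\top Rw:Aw=y\}$$

is concave in $r$, while $\operatorname{tr}X^{-q}$ is convex and decreasing. By Sion's minimax theorem, some $Q$ satisfies $\inf_rF_q(Q,r)=F:=\inf_r\max_{Q'}F_q(Q',r)$.

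Fix this $Q$ and delete the zero columns of $A$. For each remaining column $a_i$, we have $\operatorname{tr}B^q\ge(\|a_i\|^2/r_i)^q$. The infimum is therefore attained at a positive $r$. The Lagrange condition says that $a_i^\top B^{q-1}a_i/r_i^2$ does not depend on $i$. Multiplying by $r_i$ and summing shows that it equals $F$. Hence

$$\Sigma=F^{-1}R^{-1}A^\top B^{q-1}AR^{-1}$$

has unit diagonal. Extend it by zeros on the deleted columns. Then $M(W,Q,\Sigma)=B^{1+q}/F$, and since $p(1+q)=q$, we have $\operatorname{tr}M^p=F^{1-p}$. Now (14) gives $v^*(p)\ge\psi(p)$.

*Upper bound for $p>1/2$.* Put $\gamma=2p/(3p-1)\in(1,2)$. Fix $r$, and let

$$r_d=r^{\otimes d},\qquad\Gamma=\Big(\max_x\sum_aW(a\mid x)^\gamma r(a)^{1-\gamma}\Big)^d.$$

Split $W^{\otimes d}=K'+K''$, where $K'$ keeps the entries that are at most $b\,r_d(u)$. For every $x$,

$$\sum_u\frac{K'(u\mid x)^2}{r_d(u)}\le\Gamma b^{2-\gamma},\qquad\sum_uK''(u\mid x)\le\Gamma b^{1-\gamma}.\tag{16}$$

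Choose $b=(n\Gamma^3)^{1/(3\gamma-2)}$. Since $p=\gamma/(3\gamma-2)$,

$$(n\Gamma b^{2-\gamma})^{1/2}=n(\Gamma b^{1-\gamma})^2=n^p\Gamma^{(1-p)/(\gamma-1)}.\tag{17}$$

Let $M',M''$ be the matrices (6) formed from $K',K''$. Then $M\preceq2M'+2M''$, so $\operatorname{sr}(nM)\le2\operatorname{sr}(nM')+2n\operatorname{tr}M''$. Bound the first term by (15) with $q=1$, and the second by the squared row sums of $K''$. Equations (16) and (17) give $V_n\le6n^p\Gamma^{(1-p)/(\gamma-1)}$. Optimizing $r$ proves $v^*(p)\le(1-p)C_\gamma$.

*Lower bound for $p>1/2$.* Let $(Q,W')$ attain (11), and put $D=D(W'\|W\mid Q)$. Take a constant-composition code for $W'$ on the support of $Q$, with type tending to $Q$ and vanishing maximal error. Let it have $J=e^{d(I(Q,W')-o(1))}$ words $x_j$ and disjoint decoding sets $B_j$.

Put $H_{ij}=W^{\otimes d}(B_j\mid x_i)$. Data processing for the event $B_j$ gives $H_{jj}\ge e^{-d(D+o(1))}$. Take the uniform law on the code and $\Sigma=\sum_j\mathbf 1_{B_j}\mathbf 1_{B_j}^\top\in\mathcal E$. The nonzero block of $M$ is $HH^\top/J$, so

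$$\operatorname{tr}M^p\ge J^{-p}\sum_jH_{jj}^{2p}\ge\exp\big\{d\big[(1-p)I(Q,W')-2pD-o(1)\big]\big\}.$$

Since $2p/(1-p)=\gamma/(\gamma-1)$, equations (11) and (14) give $v^*(p)\ge(1-p)C_\gamma$. ∎

**Proof of Corollary 1.** The function $\psi=v^*$ is convex and tends to zero at $p=1$. Hence $\psi(p)/(1-p)$ is nonincreasing, and its limit at one is $C$. By (9), $E(\alpha)=\alpha$ exactly when $\alpha\le C$.

We always have $V_n\le(\operatorname{rank}W)^d$. Uniform $Q$ and $\Sigma=I$ give equality once $e^{-\alpha}$ is at most the least positive eigenvalue of $M(W,Q,I)$. The last claim follows from the concavity of $E$. ∎

### E. Proof of Theorem 4

**Networks.** By Sauer's lemma, threshold functions of $j$ variables induce at most $(k^d+1)^{j+1}$ labelings of $k^d$ points. Applying this to every unit gives $\log|\mathcal N_\omega|\le e^{\omega d}\operatorname{poly}(d)$. Together with Theorem 3, this proves the upper bound.

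For small $\epsilon>0$, choose $\alpha'\le\alpha$ with $E(\alpha')=\min\{\omega-\epsilon,E(\alpha)\}$. At the budget $\lceil e^{\alpha'd}\rceil$, the models in Theorem 2 attain the exponent $E(\alpha')$ and use at most $e^{d(\omega-\epsilon+o(1))}$ functions $W^{\otimes d}(\cdot\mid x_j)$.

Each such function depends only on the joint type of $(x_j,\tilde x)$. Writing the counts as digits in base $d+1$ encodes this type by one linear form in the one-hot vector, with polynomially many values. Any function of that form is an affine combination of polynomially many threshold units. These models therefore lie in $\mathcal N_\omega$ for large $d$. Let $\epsilon\to0$.

**Trees: upper bound.** Address a leaf by its sequence $u$ of $d$ branch letters. Let $U_u$ record the features on its path and its label. The entropy of $U_u$ is at most $H_0=d\log N+\log|\tilde{\mathcal Y}|=e^{o(d)}$.

For a tree shape $\tau$, let $K_\tau(u\mid x)$ be the probability that the laundered query reaches $u$. No feature repeats on a path, so this is a product of $d$ entries of $W$, determined by $(u,U_u,x)$.

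Fix a set $\mathcal H$ of leaves and positive weights $s(u)$. Suppose that outside $\mathcal H$ we can write $K_\tau=K'+K''$, with nonnegative terms determined by $(u,U_u,x)$, such that for all $\tau$ and $x$,

$$\sum_{u\notin\mathcal H}\frac{K'(u\mid x)^2}{s(u)}\le1,\qquad\sum_{u\notin\mathcal H}K''(u\mid x)\le\delta.$$

We claim that

$$L_n(\mathcal T)\le|\mathcal H|H_0+\frac{|\mathcal Y|}\kappa\Big[\Big(2nH_0\sum_{u\notin\mathcal H}s(u)\Big)^{1/2}+n\delta^2\Big].\tag{18}$$

Reveal $U_u$ for $u\in\mathcal H$, at a cost of at most $|\mathcal H|H_0$. Condition on these values and on the past before round $t$, and put $\Delta_t=\sum_{u\notin\mathcal H}s(u)I(U_u;Y_t)$. For fixed $y$, the random number $P_y=p_\mu(y\mid X_t)$ has the form

$$P_y=\text{constant}+\sum_{u\notin\mathcal H}\phi_u(U_u)+P'',\qquad0\le\phi_u\le K'(u\mid X_t),\quad0\le P''\le\delta.$$

Pinsker's inequality gives $\operatorname{Var}\mathbb E[P_y\mid U_u]\le I(U_u;Y_t)/2$. Two applications of Cauchy–Schwarz now yield

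$$\operatorname{Var}P_y=\sum_{u\notin\mathcal H}\operatorname{Cov}\big(\phi_u,\mathbb E[P_y\mid U_u]\big)+\operatorname{Cov}(P'',P_y)\le\sqrt{\Delta_t/2}+\delta\sqrt{\operatorname{Var}P_y}.$$

Hence $\operatorname{Var}P_y\le\sqrt{2\Delta_t}+\delta^2$. The information gained in this round is at most $\kappa^{-1}\sum_y\operatorname{Var}P_y$. By the chain rule, $\sum_t\mathbb E\Delta_t\le H_0\sum_{u\notin\mathcal H}s(u)$. Summing over rounds and applying Jensen's inequality proves (18).

For $p>1/2$, use $\gamma,r_d,\Gamma,b$ from the proof of Theorem 3. Induction on the depth gives $\sum_uK_\tau(u\mid x)^\gamma r_d(u)^{1-\gamma}\le\Gamma$, so (16) holds for the same truncation of $K_\tau$. Take $\mathcal H=\emptyset$, $s=\Gamma b^{2-\gamma}r_d$ and $\delta=\Gamma b^{1-\gamma}$. Equations (17) and (18), optimized over $r$, give $L_n(\mathcal T)\le n^pe^{d\psi_{\mathcal T}(p)+o(d)}$.

For $p\le1/2$, discard letters that $W$ never outputs. Let $Q$ attain (10), and put

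$$g(a)=\sum_xQ(x)W(a\mid x)^2,\qquad Z=\sum_ag(a)^p.$$

Every $g(a)$ is positive, since $t^p$ has infinite slope at zero. Optimality gives $\sum_aW(a\mid x)^2g(a)^{p-1}\le Z$ for all $x$. With $s(u)=\prod_i\big(Zg(u_i)^{1-p}\big)$, induction gives $\sum_uK_\tau(u\mid x)^2/s(u)\le1$. We may thus take $K''=0$.

Let $q=p/(1-p)$ and $\Gamma=\sum_us(u)^q=Z^{d/(1-p)}$. Choose $\theta=(\Gamma/n)^{1-p}$ and $\mathcal H=\{u:s(u)>\theta\}$. Then

$$|\mathcal H|\le\Gamma\theta^{-q}=n^pZ^d,\qquad n\sum_{u\notin\mathcal H}s(u)\le n\Gamma\theta^{1-q}=(n^pZ^d)^2.$$

Again (18) gives $L_n(\mathcal T)\le n^pe^{d\psi_{\mathcal T}(p)+o(d)}$.

**Trees: lower bound.** Let $\mathcal K_d$ consist of the kernels $K_\tau$ of all shapes of depth $d$. These families are closed under tensor products: attach the same second shape, on fresh features, at every leaf of the first. Let $v$ be their exponent from Lemma 2.

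A shape uses fewer than $k^d\le N$ features. Its labelings are exactly the deterministic models behind the input kernel $K_\tau$. Theorem 2 therefore gives $\liminf d^{-1}\log L_n(\mathcal T)\ge v(\alpha)$. It remains to prove $v^*\ge\psi_{\mathcal T}$.

For $p>1/2$, this follows from the proof of Theorem 3, because $W^{\otimes d}\in\mathcal K_d$.

For $p\le1/2$, use a different feature at every internal node. Draw the query's features independently: uniformly at the last level, and from the maximizer $Q$ of (10) above it. Choose a letter $a$ for which $W(a\mid\cdot)$ is not constant. Let $\bar w$ and $\sigma^2>0$ be its mean and variance under the uniform law. Let $\Sigma$ be the diagonal projection onto the leaves whose last letter is $a$.

Write $\pi_u$ for the probability of reaching the last-level node $u$. The matrix $M$ has the same nonzero eigenvalues as the Gram matrix

$$\big(\mathbb E[K_\tau(ua\mid X)K_\tau(u'a\mid X)]\big)_{u,u'}=\bar w^2\,\mathbb E[\pi\pi^\top]+\sigma^2\operatorname{diag}(\mathbb E\pi_u^2).$$

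The first term is positive semidefinite, and $\mathbb E\pi_u^2=\prod_ig(u_i)$. Hence $\operatorname{tr}M^p\ge\sigma^{2p}Z^{d-1}$. Letting $d\to\infty$ in (14) gives $v^*(p)\ge\log Z=\psi_{\mathcal T}(p)$. ∎
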